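# Real-Time Users Can Break the Square-Root Power–Delay Law for Non-Real-Time Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A power-controlled downlink serves real-time (RT) users, who have one-slot deadlines and delivery ratios, and non-real-time (NRT) users, whose data may not be dropped. We study the least NRT backlog that is compatible with an average power within $\epsilon$ of the minimum for the mixed system. At Shannon rates, the Berry–Gallager law suggests the order $\epsilon^{-1/2}$. We show that RT users can reduce this to $\log(1/\epsilon)$. With on-off channels and one user of each kind, the reduction occurs when the delivery ratio is above an explicit threshold, and fails below it. For any number of users, finite-state fading and almost every load, we determine which of the two orders holds. With on-off channels the users split into pools, and in each closed pool one user of our choice can absorb the whole square-root term. An algorithm that needs no statistics attains the logarithmic order under our criterion. The square-root lower bound survives for an NRT user whose gain is independent of the others and has a bounded density.

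## I. Introduction

Voice and video packets often share a base station with file transfers. The former expire quickly but tolerate some loss, while the latter can wait but must all be delivered. Hou, Borkar and Kumar [2] model the first kind of traffic by hard deadlines and delivery ratios, and Jaramillo and Srikant [3] schedule the two kinds together. Ewaisha and Tepedelenlioğlu [1] add power control. Their algorithms come within $O(1/B)$ of the optimal throughput using NRT buffers of size about $B$.

The delay cost of saving power has been studied separately. Berry and Gallager [4] show that a queue with a strictly convex power–rate function needs backlog $\Omega(\epsilon^{-1/2})$ to operate within $\epsilon$ of its minimum power. Neely [5] extends this law to multiuser downlinks and attains it up to a logarithm. Two exceptions are known. The backlog is logarithmic if the minimum power is piecewise linear in the rates [5], or if a fixed fraction of the queued packets may be dropped [6]. Huang and Neely [7] express the first exception through the dual function. Allowing a small fraction of drops, they obtain $O(\log^2(1/\epsilon))$ for a locally polyhedral dual and $O(\epsilon^{-1/2}\log^2(1/\epsilon))$ for a smooth one.

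In the model of [1] the NRT queues are lossless and the rate function is strictly concave, so one expects the square-root law. The RT users seem only to compete for the slot. We ask: *can the RT users improve the order of the NRT delay?* To our knowledge this question has not been considered. The closest works are [6], where the queue that benefits is the one that loses packets, and [7], whose polyhedral condition fails in our explicit examples. Our contributions are as follows.

- For finite-state fading and almost every load, the optimal NRT backlog is either $\Theta(\log(1/\epsilon))$ or $\Theta(\epsilon^{-1/2})$. We give the exact criterion and make it explicit for on-off channels.
- Under the same assumptions, we determine which sets of NRT backlogs and RT delivery debts can be logarithmic simultaneously. All the others can be kept at $O(\epsilon^{-1/2})$.
- When the criterion holds, changing the weights in the per-slot problem of [1] gives logarithmic NRT backlog, with no NRT loss and no knowledge of statistics.
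- An NRT user with an independent gain of bounded density needs backlog $\Omega(\epsilon^{-1/2})$, whatever RT users are present.

RT users do raise the minimum power. What they can improve is the backlog needed to approach it. The mechanism is related to resource pooling with logarithmic safety stocks in heavy traffic [8], [9].

Sections II and III give the model and the problem. Section IV solves it for on-off channels, and Section V presents the algorithm. Section VI treats other fading models, and Section VII concludes.

## II. System Model

We use the model of [1], with slots of unit length and data measured in nats. The set $\mathcal N$ of $N$ users consists of the RT users $\mathcal N_{\rm R}$ and the NRT users $\mathcal N_{\rm NR}\neq\emptyset$. The gain vector $\gamma(k)\in[0,\gamma_{\max}]^N$ is i.i.d. over slots $k\ge0$ and is known at the start of each slot.

Fading is *finite-state* if $\gamma(k)$ takes finitely many values. It is *on-off* if the gains are independent and lie in $\{0,1\}$, with $\Pr(\gamma_i=1)=\pi_i\in(0,1)$.

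### A. Packet Arrival Model

Packets have length $L$. The arrival indicators $a_i(k)$ are Bernoulli with mean $\lambda_i\in(0,1)$. They are independent of each other and of the gains. An RT packet is lost unless it is sent in its arrival slot, and RT user $i$ requires a delivery ratio $q_i\in(0,1)$. All NRT packets are admitted, as in [1, Sec. VI], so we put $q_i=1$ for NRT users.

The *demand* of user $i$ is $\alpha_i(k)=Lq_ia_i(k)$, and the *load* is $z=\mathbb E\,\alpha(k)$. The *state* $\omega(k)$ consists of the gains and the RT arrivals.

### B. Service Model

An *action* chooses durations $\mu_i\ge0$ with $\sum_i\mu_i\le1$, and powers $P_i\in[0,P_{\max}]$. Its service vector $b$ and its power $P$ are
$$b_i=\mu_i\log(1+P_i\gamma_i),\qquad P=\sum_i\mu_iP_i .$$
RT packets are indivisible, so $b_i\in\{0,La_i\}$ for $i\in\mathcal N_{\rm R}$.

Starting from $U(0)=0$, let
$$U_i(k+1)=\big(U_i(k)+\alpha_i(k)-b_i(k)\big)^+=U_i(k)+\alpha_i(k)-b_i(k)+\nu_i(k),\tag{1}$$
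where $\nu_i\geq 0$ is the unused service. Equivalently,
$$U_i(k)=\max_{0\le l\le k}\ \sum_{t=l}^{k-1}\big(\alpha_i(t)-b_i(t)\big).\tag{2}$$
For an NRT user, $U_i$ is the *backlog*, whose mean is proportional to the mean delay by Little's law. For an RT user it is the *debt*, the largest delivery shortfall over windows ending at $k$. The debt is $L$ times the virtual queue $Y_i$ of [1].

We write $\langle X\rangle=\limsup_n\frac1n\sum_{k<n}\mathbb E X(k)$, and $\mathbb E_k$ for expectation given the history before slot $k$. Also, $\Delta X=X(k+1)-X(k)$, and $\mathbf 1_j$ is the $j$th unit vector. The constant $c_0$ bounds every $\alpha_i$ and $b_i$. Constants $C$, and those in asymptotic notation, may depend on the system and the load.

## III. Problem Formulation

A *rule* is a randomized choice of action as a function of $\omega$. All selections of rules and actions are taken to be measurable. The pairs $(\mathbb Eb,\mathbb EP)$ produced by rules form a compact convex set [10].

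Let $\Phi(x)$ be the least power of a rule with $\mathbb Eb=x$. This function is convex. **Throughout, the load $z$ lies in the interior of its domain.** Fix a vector of *prices* $p^*\in\partial\Phi(z)$, and define
$$h_\omega(p)=\max_{\text{actions}}(p\cdot b-P),\qquad H(p)=\mathbb E\,h_\omega(p),\qquad G(p)=H(p)-p\cdot z+\Phi(z).$$
Then $H$ is the conjugate of $\Phi$. The function $G$ is convex, Lipschitz and nonnegative, and $G(p^*)=0$.

The *regret* of an action is $\rho=h_\omega(p^*)-p^*\cdot b+P\ge0$. The action is *efficient* if $\rho=0$. By conjugacy, the mean service vectors of efficient rules form the set
$$F=\partial H(p^*)\ni z ,$$
and $\Phi(x)=\Phi(z)+p^*\cdot(x-z)$ on $F$. Every price is positive, because each user is served by some efficient action and service costs power.

A causal policy is *$\epsilon$-optimal* if $\langle P\rangle\le\Phi(z)+\epsilon$ and
$$\liminf_{n\to\infty}\frac1n\sum_{k<n}\mathbb E\,b_i(k)\ge z_i,\qquad i\in\mathcal N.\tag{3}$$
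For RT users, (3) is the delivery ratio constraint. For $J\subseteq\mathcal N$ we study
$$D_J(\epsilon)=\inf\Big\{\sum_{i\in J}\langle U_i\rangle:\ \text{the policy is $\epsilon$-optimal}\Big\}$$
as $\epsilon\to0$. The optimal NRT backlog $D_{\rm NR}$ is the case $J=\mathcal N_{\rm NR}$.

**Lemma 1.** *No policy satisfying (3) has $\langle P\rangle<\Phi(z)$. An $\epsilon$-optimal policy has $\langle\rho\rangle\le\epsilon$ and $\langle b_i\rangle\le z_i+\epsilon/p_i^*$. Under any policy, $\langle U_i\rangle<\infty$ implies $\mathbb EU_i(n)=o(n)$, constraint (3) for user $i$, and $\langle\nu_i\rangle=\langle b_i\rangle-z_i$.*

*Proof.* In every slot,
$$\mathbb EP-\Phi(z)=\mathbb E\rho+\sum_ip_i^*(\mathbb Eb_i-z_i).$$
By (3), the time average of each term on the right has a nonnegative lower limit. This gives the first two claims. Bounded increments give $\sum_{k\le n}\mathbb EU_i(k)\ge(\mathbb EU_i(n))^2/(2c_0)$. Hence $\langle U_i\rangle<\infty$ forces $\mathbb EU_i(n)=O(\sqrt n)$. Summing (1) completes the proof. ∎

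**Definition 1.** The load is *regular* if $z$ lies in the relative interior of $F$ and, for all small $d$,
$$\Phi(z+d)\le\Phi(z)+p^*\cdot d+C|d|^2.\tag{4}$$

Condition (4) makes $p^*$ unique. For a fixed law of $\omega$, Lebesgue-almost every load is regular, by two published results. Alexandrov's theorem states that a convex function has a second-order expansion almost everywhere [11]. Drusvyatskiy and Lewis prove that the relative boundaries of the subdifferentials of a convex function have a null union [12, Thm. 3.3], and we apply this to $H$.

**Definition 2.** A set $J\subseteq\mathcal N$ is *free* if there is a linear map $M:\mathbb R^J\to\mathbb R^N$ such that $(Md)_J=d$ and $z+Md\in F$ for all small $d$.

Thus the service of a free set can be steered in every direction without regret, provided that the other users take up the difference. The empty set is free. Put $\mathcal V=\operatorname{span}(F-z)$. At a regular load, $J$ is free exactly when $\mathcal V$ projects onto $\mathbb R^J$. That is,
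$$J\text{ is free}\iff\text{no nonzero }v\in\mathcal V^\perp\text{ is supported on }J.\tag{5}$$

## IV. Backlog and Debt for On-Off Channels

We proceed in three steps. We first reduce the problem to finding the free sets, a step that is not limited to on-off channels. We then find these sets in terms of the prices. Finally, we treat two families of loads explicitly.

### A. Reduction to Free Sets

**Theorem 1.** *Parts (a)–(c) hold for every fading law.*

*(a) $D_{\rm NR}(\epsilon)=\Omega(\log(1/\epsilon))$.*

*(b) If $z$ is regular and $J$ is free, there are $\epsilon$-optimal policies with $\langle U_i\rangle=O(\log(1/\epsilon))$ for $i\in J$ and $\langle U_i\rangle=O(\epsilon^{-1/2})$ for $i\notin J$.*

*(c) If some $v\ne0$ supported on $J$ satisfies $G(p^*+tv)=O(t^2)$ as $t\to0$, then $D_J(\epsilon)=\Omega(\epsilon^{-1/2})$.*

*(d) If fading is finite-state, $z$ is regular and $J$ is not free, then $D_J(\epsilon)=\Theta(\epsilon^{-1/2})$.*

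*Proof.* See Appendix A. ∎

For finite-state fading and a regular load, Theorem 1 leaves no intermediate order. The NRT backlog is $\Theta(\log(1/\epsilon))$ if $\mathcal N_{\rm NR}$ is free, and $\Theta(\epsilon^{-1/2})$ otherwise.

### B. Pools of Users

Assume on-off channels, and put $W_{\max}=\log(1+P_{\max})$. By Jensen's inequality, the least power that sends a total of $w\le W_{\max}$ nats in one slot is $e^w-1$. Every NRT price exceeds $1$, since otherwise that user would never be served efficiently. An RT user is *available* if it has a packet and its channel is on.

For $\theta\ge1$ and $m\ge1$, define
$$W(\theta)=\min(\log\theta,W_{\max}),\qquad w_m(\theta)=\min\{L,\ (W(\theta)-(m-1)L)^+\},$$
$$\kappa_m(\theta)=\frac1L\int_{(m-1)L}^{mL}\max(e^w,\theta)\,dw ,$$
with $\kappa_m=\infty$ if $mL>W_{\max}$.

In a given state, let $\theta$ be the highest price of an NRT user that is on, or $1$ if there is none. Suppose that $m$ RT packets are sent. The best NRT amount is then $(W(\theta)-mL)^+$, divided arbitrarily among the NRT users of price $\theta$ that are on. The $m$th RT packet therefore displaces $w_m(\theta)$ nats of NRT data. Its cost, in power and in lost NRT value, is $L\kappa_m(\theta)$.

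Since $\kappa_m$ is nondecreasing in $m$, the efficient actions are as follows. List the available RT users by decreasing price, $p_{(1)}\ge p_{(2)}\ge\cdots$, breaking ties arbitrarily. Serve the first $m$ of them, where $m\ge0$ is any number such that
$$p_{(l)}\ge\kappa_l(\theta)\ \text{ for }l\le m,\qquad p_{(l)}\le\kappa_l(\theta)\ \text{ for }l>m.\tag{6}$$
Then send the best NRT amount.

For an RT user $i$, let $n_i$ count the RT users whose price is at least $p_i^*$. Consider the following equations in $v\in\mathbb R^N$, where $i$ is RT, $j$ and $j'$ are NRT, and $1\le m\le n_i$:
$$v_j=v_{j'}\quad\text{if }p_j^*=p_{j'}^*,\tag{7}$$
$$Lv_i=w_m(p_j^*)\,v_j\quad\text{if }p_i^*=\kappa_m(p_j^*),\tag{8}$$
$$v_i=0\quad\text{if }p_i^*=\kappa_m(1).\tag{9}$$

**Lemma 2.** *At a regular load, every RT user satisfies the condition of (8) or (9) at least once, and $\mathcal V^\perp$ is the solution space of (7)–(9).*

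*Proof.* Suppose that RT user $i$ satisfies neither condition. The RT users of price $p_i^*$ occupy only positions $l\le n_i$, so all their comparisons in (6) are strict. A small change of their common price then leaves the efficient service vectors unchanged in every state. This gives a second element of $\partial\Phi(z)$, contradicting (4).

There are finitely many states, each of positive probability. Hence $v\in\mathcal V^\perp$ exactly when, in every state, $v\cdot b$ is the same for all efficient actions.

Such a $v$ satisfies (7), by the state in which only $j$ and $j'$ are on. For (8), let $j$ be the only NRT user that is on. Let the available RT users be $i$ and $m-1$ others of at least its price. Sending and dropping the packet of $i$ are both efficient, and the two values of $v\cdot b$ differ by $Lv_i-w_m(p_j^*)v_j$. Turning $j$ off gives (9) in the same way.

Conversely, let $v$ solve (7)–(9). RT users of equal price obey the same equations, and they obey at least one. So their coordinates in $v$ are equal. In each state, $v\cdot b$ therefore depends only on the number $m$ in (6). The efficient values of $m$ form an interval. If $m-1$ and $m$ both belong to it, then $p_{(m)}=\kappa_m(\theta)$, and (8) or (9) shows that they give the same value of $v\cdot b$. ∎

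The equalities between prices are thus not coincidences. Because packets are indivisible, a generic delivery ratio forces the scheduler to be indifferent about some packet. What matters is whether that packet displaces NRT data.

**Definition 3.** Join two users if they appear together in (7), or in (8) with $w_m(p_j^*)>0$. The connected components are *pools*. A pool is *closed* if it supports a nonzero solution of (7)–(9).

**Theorem 2.** *Assume on-off channels and a regular load.*

*(a) Every closed pool $I$ has $D_I(\epsilon)=\Theta(\epsilon^{-1/2})$.*

*(b) Choose any one user from each closed pool. There are $\epsilon$-optimal policies with $\langle U_i\rangle=O(\epsilon^{-1/2})$ for the chosen users and $\langle U_i\rangle=O(\log(1/\epsilon))$ for all others.*

*(c) If every pool contains an RT user, then $D_{\rm NR}(\epsilon)=\Theta(\log(1/\epsilon))$. Otherwise $D_{\rm NR}(\epsilon)=\Theta(\epsilon^{-1/2})$.*

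*Proof.* The equations do not couple different pools. Along an edge, the two coordinates of a solution are positive multiples of each other. So on each pool a solution vanishes either everywhere or nowhere. By (5) and Lemma 2, a set is free exactly when it contains no closed pool. A pool without RT users is closed, since its indicator vector is a solution. All three claims now follow from Theorem 1. ∎

Without RT users, part (c) gives the square-root law. With them, the square-root term can be held as debt, where it delays no packet.

### C. Explicit Loads

The following test lets us verify regularity at specific loads.

**Lemma 3.** *For on-off channels, suppose that $z$ is in the relative interior of $F$. If some NRT user $j$ has $p_j^*<1+P_{\max}$ and $\mathcal V+\mathbb R\mathbf 1_j=\mathbb R^N$, then $z$ is interior and regular.*

*Proof.* When only $j$ is on, the efficient amount is $\log p_j^*\in(0,W_{\max})$. Varying this amount gives $\Phi(z+t\mathbf 1_j)\le\Phi(z)+p_j^*t+Ct^2$ for small $|t|$. Write a small vector $d$ as $d'+t\mathbf 1_j$, where $d'\in\mathcal V$ and $t$ depend linearly on $d$. Then $z+d$ is the midpoint of $z+2d'\in F$ and $z+2t\mathbf 1_j$. Convexity gives (4). ∎

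**Corollary 1.** *Consider on-off channels with one RT user, numbered 1, and one NRT user, numbered 2. Put $q^*=\pi_1(1-\pi_2)$. At every interior load with $q_1\ne q^*$,*
$$D_{\rm NR}(\epsilon)=\begin{cases}\Theta(\epsilon^{-1/2}),&q_1<q^*,\\ \Theta(\log(1/\epsilon)),&q_1>q^*.\end{cases}$$

*Proof.* Let $\theta=p_2^*>1$, so that $\kappa_1(1)<\kappa_1(\theta)$. Serving the RT user exactly when it is available and user 2 is off gives the delivery ratio $q^*$. An interior load has $0<q_1<\pi_1$. So (6) leaves two cases.

If $q_1<q^*$, then $p_1^*=\kappa_1(1)$. The set $F$ is a segment with direction $(1,0)$, covering the ratios $[0,q^*]$. If $q_1>q^*$, then $p_1^*=\kappa_1(\theta)$. The segment has direction $(L,-w_1(\theta))$ and covers $[q^*,\pi_1]$.

In both cases $W(\theta)<W_{\max}$. Otherwise $z_2$ in the first case, or $z_1+z_2$ in the second, would take its largest feasible value. Lemma 3 now shows that $z$ is regular. The set $\{2\}$ is free only in the second case, and Theorem 1 applies. ∎

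Thus a *stricter* RT requirement makes the NRT backlog exponentially smaller at the same excess power.

One RT user can do the same for any number of NRT users. Fix $W\in[L,W_{\max})$ such that $e^W$ differs from every $\kappa_l(1)$. Put
$$m=\lfloor W/L\rfloor,\qquad m'=|\{l:\kappa_l(1)<e^W\}|.$$
For $I\subseteq\mathcal N$, let $\beta_I$ be the probability that some NRT user in $I$ is on. Let $A_I$ be the number of available RT users in $I$, and define
$$f(I)=\beta_IW+(\beta_{\mathcal N}-\beta_I)L\,\mathbb E\min(A_I,m)+(1-\beta_{\mathcal N})L\,\mathbb E\min(A_I,m').$$

**Corollary 2.** *Assume on-off channels, $\mathcal N_{\rm R}\ne\emptyset$ and $L<W_{\max}$. Suppose that, for some $W$ as above,*
$$\sum_{i\in\mathcal N}z_i=f(\mathcal N),\qquad\sum_{i\in I}z_i<f(I)\quad\text{for }\emptyset\ne I\ne\mathcal N.\tag{10}$$
*Then $D_{\rm NR}(\epsilon)=\Theta(\log(1/\epsilon))$ and $D_{\mathcal N}(\epsilon)=\Theta(\epsilon^{-1/2})$. Any single user can be held at $O(\epsilon^{-1/2})$ while all others are logarithmic. These loads include a nonempty open set.*

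*Proof.* Give every user the price $e^W$. When some NRT user is on, an efficient action sends at most $m$ RT packets and fills the total up to $W$ with NRT data. Otherwise it sends $\min(A_{\mathcal N},m')$ RT packets. Hence $F$ lies in the polytope described by (10) with weak inequalities.

We use Edmonds' greedy argument [13] to prove equality. Order the users, and let each in turn take as much as efficiency permits. This rule gives exactly $f(I)$ to every initial segment $I$. Given a linear functional, order the users by decreasing coefficient. Summation by parts shows that this rule maximizes the functional over the polytope. So $F$ equals the polytope.

By (10), $z$ is in the relative interior of $F$, and $\mathcal V^\perp$ is spanned by the all-ones vector. Lemma 3 gives regularity. By (5), the free sets are exactly the proper subsets of $\mathcal N$, and Theorem 1 gives the stated orders.

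For every such $W$, an RT packet can be exchanged for data of any NRT user in some state. Hence $F$ has dimension $N-1$, and its relative interior satisfies (10). Let $W$ range over a small open interval just above $L$. Then $m$ and $m'$ are constant, $f$ is continuous in $W$, and $f(\mathcal N)$ is strictly increasing. The solutions of (10) therefore form an open set. They are valid loads, since $z_j\le\pi_jW<L$ for NRT users and $q_i\le\pi_i$ for RT users. ∎

At these loads, the proof of Theorem 1(d) shows that $G$ grows at most quadratically along the all-ones direction. The locally polyhedral condition $G(p)\ge c|p-p^*|$ of [7] therefore fails. Corollary 2 also shows what the RT users pay. Their deadlines and delivery ratios are kept, but logarithmic NRT backlog forces their total debt to be $\Omega(\epsilon^{-1/2})$.

## V. Proposed Algorithm

The policies of Theorem 1(b) use the statistics of the system. The following algorithm does not. It solves the per-slot problem of [1] with different weights, so the water-filling and Lambert power allocations retain their form. The NRT weights come from shadow queues with slightly inflated arrivals, a device of Bui, Srikant and Stolyar [14]. The RT weights move on a much slower time scale.

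**Algorithm 1.** Fix a parameter $V$, and set $Z_j(0)=0$ for $j\in\mathcal N_{\rm NR}$. In slot $k$:

1. Set $p_j(k)=Z_j(k)/V$ for NRT users and $p_i(k)=U_i(k)/V^3$ for RT users.
2. Observe $\omega(k)$ and take an action that maximizes $p(k)\cdot b-P$. Pad an NRT transmission if its queue runs out.
3. Update $U$ by (1), and set $Z_j(k+1)=\big(Z_j(k)+\alpha_j(k)+1/V-b_j(k)\big)^+$.

**Theorem 3.** *Let $z$ be an interior load at which $\mathcal N_{\rm NR}$ is free, under any fading law. For all sufficiently large $V$, Algorithm 1 satisfies (3) and*
$$\langle P\rangle\le\Phi(z)+O(1/V),\qquad\sum_{j\in\mathcal N_{\rm NR}}\langle U_j\rangle=O(\log V).$$

*Proof.* See Appendix B. ∎

By Theorem 1(a), this order of NRT backlog is optimal. For the debts under Algorithm 1 we prove only $O(V^3)$, which is weaker than the bound of Theorem 1(b).

## VI. Extensions to Other Fading Models

### A. Finite-State Fading

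In the on-off model all usable channels have the same gain. The logarithmic law does not depend on this.

**Corollary 3.** *Consider one RT user 1 and one NRT user 2, with finite-state fading and $\gamma_2\ge\gamma_{\min}>0$. At every regular load with $z_2>\mathbb E\log(\gamma_2/\gamma_{\min})$, we have $D_{\rm NR}(\epsilon)=\Theta(\log(1/\epsilon))$.*

*Proof.* An efficient NRT rate is at most $(\log(p_2^*\gamma_2))^+$. The hypothesis therefore forces $p_2^*\gamma_{\min}>1$, so this rate is positive in every state. In some state, sending and dropping the RT packet are both efficient. Otherwise $p_1^*$ could be perturbed, contradicting uniqueness of the prices. Dropping gives user 2 the whole slot, while sending gives it less time at the same rate. Hence $\mathcal V$ contains a vector with nonzero second coordinate, and $\{2\}$ is free. Apply Theorem 1. ∎

### B. Continuous Fading

The water-filling value per unit time, and its derivative in $\theta>0$, are
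$$\psi(\theta,\gamma)=\max_{0\le x\le P_{\max}}\big[\theta\log(1+x\gamma)-x\big],\qquad r(\theta,\gamma)=\min\{(\log\theta\gamma)^+,\ \log(1+P_{\max}\gamma)\}.\tag{11}$$

**Theorem 4.** *Suppose that the gain of NRT user $j$ is independent of the other gains and has a bounded density. Then $D_{\{j\}}(\epsilon)=\Omega(\epsilon^{-1/2})$ at every interior load, and $D_{\rm NR}(\epsilon)=\Theta(\epsilon^{-1/2})$ at every regular load.*

*Proof.* Fix the other prices at $p^*$, and condition on all of $\omega$ except $\gamma_j$. As a function of $\theta=p_j$, we have $h_\omega=K(\psi(\theta,\gamma_j))$. Here $K$ is a maximum of affine functions with slopes $\mu_j\in[0,1]$. The right derivative of $h_\omega$ in $\theta$ is $B(\theta,\gamma_j)$, where
$$B(\theta,\gamma)=K'_+(\psi(\theta,\gamma))\,r(\theta,\gamma).$$
This function is nondecreasing in both arguments and is at most $\log(1+P_{\max}\gamma)$.

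For $x,s\ge0$, convexity in $s$ and the inequality $x\ge\log(1+x)$ give
$$\log(1+xe^s)\ge\Big(1+\frac{s}{1+x}\Big)\log(1+x).$$
Let $\theta\ge p_j^*/2$, $0\le t\le1$ and $\gamma\le\gamma_{\max}$. It follows that $\psi(\theta+t,\gamma)\le\psi(\theta,\gamma e^{Ct})$. The same inequality holds for $r$, by (11). Hence $B(\theta+t,\gamma)\le B(\theta,\gamma+C't)$.

Since the density is bounded,
$$0\le\mathbb E\big[B(\theta+t,\gamma_j)-B(\theta,\gamma_j)\big]\le C\int_0^{\gamma_{\max}}\big[B(\theta,\gamma+C't)-B(\theta,\gamma)\big]\,d\gamma=O(t),$$
uniformly in the conditioning. So $t\mapsto G(p^*+t\mathbf 1_j)$ has a Lipschitz derivative near its minimum at $0$, and is therefore $O(t^2)$. Theorem 1(c) gives the lower bound. Theorem 1(b) with $J=\emptyset$ gives the upper bound. ∎

Independence cannot be omitted. Let an RT flow and an NRT flow go to the same receiver, with a common gain $\gamma$ uniform on $[0,1]$, and let $P_{\max}>e^L$. Give both flows a price $\theta$ slightly above $e^L$. Whenever $\theta\gamma\ge e^L$, the efficient total is $\log\theta\gamma$, with or without the RT packet. Including that packet with probability $1/2$ defines a load at which the NRT user is free. This load is interior, because the NRT amount can also be varied. Theorem 3 then gives logarithmic backlog.

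## VII. Conclusions

A delivery ratio leaves the base station a choice of which RT packets to drop. When the marginal packets displace NRT data, this choice steers the NRT queues at no cost in power. For finite-state fading and almost every load, we found exactly when the NRT backlog is logarithmic, and showed that it obeys the square-root law otherwise. For on-off channels, each closed pool must hold a square-root term, but any one member can hold it. Independent fading with a bounded density removes the effect. We leave open whether an algorithm as simple as Algorithm 1 can also attain the optimal order of debt.

## Appendix A: Proof of Theorem 1

We use Hajek's drift bound [15] in the following form; see also [16, Lemma 4].

**Lemma 4.** *Let $X(k)\ge0$ be adapted, with $X(0)=0$, and let $u\ge0$. Suppose that, for $k<n$, we have $|\Delta X|\le c$, and $\mathbb E_k\Delta X\le-\delta$ whenever $X(k)\ge u$. Then $\mathbb Ee^{s(X(k)-u)}\le C$ for all $k\le n$, where $s,C>0$ depend only on $c$ and $\delta>0$.*

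### 1) Logarithmic lower bound

Efficient rules serve the NRT users. So for some $\psi_0>0$, the event $\max_{j\in\mathcal N_{\rm NR}}\psi(p_j^*,\gamma_j)\ge\psi_0$ has positive probability. Call a slot *quiet* if this event occurs and no packet arrives. Let $\chi\in(0,1)$ be its probability.

In a quiet slot, $\rho\ge\psi_0-p^*\cdot b$. If slots $k,\dots,k+n-1$ are all quiet, then (1) gives
$$\sum_{t=k}^{k+n-1}\Big(\rho(t)+\sum_{j\in\mathcal N_{\rm NR}}p_j^*\nu_j(t)\Big)\ge n\psi_0-\sum_{j\in\mathcal N_{\rm NR}}p_j^*U_j(k).$$
The left side is always nonnegative, and the run of quiet slots is independent of $U(k)$. For an $\epsilon$-optimal policy with finite backlog, Lemma 1 yields
$$n(N+1)\epsilon\ge\chi^n\Big(n\psi_0-\sum_{j\in\mathcal N_{\rm NR}}p_j^*\langle U_j\rangle\Big).$$
Take the largest $n$ with $\chi^n\ge2(N+1)\epsilon/\psi_0$. The weighted backlog is then at least $n\psi_0/2=\Omega(\log(1/\epsilon))$. This proves (a).

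### 2) Achievability

Choose $\delta>0$ such that $z+2\delta M\sigma\in F$ for all $\sigma\in[-1,1]^J$. Define
$$S_j(k)=\sum_{t<k}\big(\alpha_j(t)+\epsilon-b_j(t)\big)\quad(j\in J),\qquad x_i=U_i-(MS)_i-K\quad(i\notin J),$$
where $K$ is chosen below. Let $c\ge1$ bound $|\Delta x_i|$ for all actions and all $\epsilon\le1$. Put $\beta=6c^2$ and $g(x)=1/(A+x^+)$, where $A\ge2c$ is a large constant. Assume $\sqrt\epsilon\le1/A$.

In slot $k$, use a rule of least power whose mean service is
$$y=z+\delta M\operatorname{sgn}S+d,\qquad d_j=\epsilon\ \ (j\in J),\qquad d_i=\beta\big(\sqrt\epsilon-g(x_i)\big)\ \ (i\notin J).$$
The sign term is the two-sided steering of [4], [5]. The term $g$ is a repelling drift of Lamperti's type [17]. For large $A$, (4) applies to $2d$. Since $y$ is the midpoint of a point of $F$ and $z+2d$,
$$\mathbb E_kP\le\Phi(z)+p^*\cdot(y-z)+C|d|^2.\tag{12}$$
The steering terms cancel in $x_i$, so
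$$\mathbb E_k\Delta S_j=-\delta\operatorname{sgn}S_j,\qquad\mathbb E_k\Delta x_i=-d_i+\mathbb E_k\nu_i.\tag{13}$$

*Users in $J$.* Lemma 4 gives $\mathbb Ee^{s|S_j(k)|}\le C$ for all $k$. In particular, $\langle b_j\rangle=z_j+\epsilon$. By (2),
$$U_j(k)=\max_{l\le k}\big[S_j(k)-S_j(l)-\epsilon(k-l)\big].$$
Jensen's inequality then gives
$$\mathbb EU_j(k)\le C+\frac1s\log\sum_{l\le k}Ce^{-s\epsilon(k-l)}=O(\log(1/\epsilon)).$$

*Users outside $J$.* Let $R=(c_0+|MS|-K)^+$. By the exponential bound, we can choose $K=O(\log(1/\epsilon))$ so that $\Pr(R>0)\le\epsilon$ and $\mathbb ER\le C$ in every slot. If $\nu_i>0$, then $U_i<c_0$, and hence $x_i^+\le R$.

Let $\varphi$ be an antiderivative of $\sqrt\epsilon-g$. It is bounded below, and $\varphi'\le0$ on $(-\infty,0]$. Thus $\varphi'(x_i)\nu_i\le c_0\mathbb 1\{R>0\}$. Within distance $c$ of $x$ we have $\varphi''\le4g(x)^2$ almost everywhere. Also, $(\varphi')^2\ge g^2/2-\epsilon$. Taylor's formula and (13) give
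$$\begin{aligned}\mathbb E_k\Delta\varphi(x_i)&\le-\beta\varphi'(x_i)^2+2c^2g(x_i)^2+c_0\mathbb 1\{R>0\}\\&\le-c^2g(x_i)^2+\beta\epsilon+c_0\mathbb 1\{R>0\}.\end{aligned}$$
Summing over time yields $\langle g(x_i)^2\rangle=O(\epsilon)$, and so $\langle d_i^2\rangle=O(\epsilon)$. Since
$$\nu_i\le c_0\big(A^2g(x_i)^2+\mathbb 1\{R>0\}\big),$$
we also obtain $\langle\nu_i\rangle=O(\epsilon)$.

A second use of (13) gives
$$\mathbb E_k\Delta(x_i^+)^2\le-2\beta\sqrt\epsilon\,x_i^++2\beta+2c_0R+c^2 .$$
Hence $\langle x_i^+\rangle=O(\epsilon^{-1/2})$. The same bound holds for $U_i\le x_i^++|MS|+K$.

Lemma 1 now gives (3), and $\langle b_i\rangle\le z_i+O(\epsilon)$ for every user. By (12), $\langle P\rangle\le\Phi(z)+O(\epsilon)$. Rescaling $\epsilon$ by a constant proves (b).

### 3) Square-root converse

Consider an $\epsilon$-optimal policy with $\sum_{i\in J}\langle U_i\rangle<\infty$. Since $G$ is Lipschitz, the hypothesis of (c) gives $G(p^*+tv)\le Ct^2$ for all real $t$. Every action satisfies
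$$t\,v\cdot b\le\rho+h_\omega(p^*+tv)-h_\omega(p^*).$$
Condition on any $\sigma$-field $\mathcal G$ independent of $\omega(k)$, and optimize over $t$. This gives
$$\big(\mathbb E[v\cdot(b-z)\mid\mathcal G]\big)^2\le C\,\mathbb E[\rho\mid\mathcal G].\tag{14}$$

Put $\xi=v\cdot(\alpha-b)$. We claim that, for a constant $\sigma>0$,
$$(\mathbb E_k\xi)^2\le C\,\mathbb E_k\rho,\qquad\mathbb E_k\xi^2\ge\sigma^2-C\,\mathbb E_k\rho.\tag{15}$$
The first inequality is (14), applied to the history. For the second, suppose that $v_j\ne0$ for some NRT user $j$. Let $\mathcal G$ be generated by the history and $a_j(k)$. Then
$$\mathbb E[\xi\mid\mathcal G]=v_jL(a_j-\lambda_j)-\mathbb E[v\cdot(b-z)\mid\mathcal G].$$
Jensen's inequality and (14) give the claim, with $\sigma^2=v_j^2L^2\lambda_j(1-\lambda_j)/2$.

Otherwise $v$ is supported on RT users. Choose $i$ with $v_i\ne0$. With a fixed positive probability, $i$ is the only RT user with an arrival. Every action then has $|\xi|\ge|v_i|L\min(q_i,1-q_i)$, which proves (15).

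Let $X=v\cdot U$, let $c>0$ bound $|\xi|$, and put $K=2\langle|X|\rangle+c$. Let $\varphi(0)=0$, and let $\varphi'(x)$ be $x$ clipped to $[-2K,2K]$. Since $\Delta X=\xi+v\cdot\nu$,
$$\Delta\varphi(X)\ge\varphi'(X)\xi+\tfrac12\xi^2\,\mathbb 1\{|X|\le K\}-2K|v\cdot\nu| .$$
By Lemma 1, the time average of the expected left side tends to zero. By Markov's inequality, the time average of $\Pr(|X|\le K)$ has lower limit at least $1/2$. Lemma 1 and (15) therefore give
$$\sigma^2/4\le C\big(K\sqrt\epsilon+\epsilon+K\epsilon\big).$$
Thus $K=\Omega(\epsilon^{-1/2})$, which proves (c).

### 4) Finite-state fading

By (5), some nonzero $v\in\mathcal V^\perp$ is supported on $J$. As observed in [1], a maximizing action needs to serve only one NRT user. Hence
$$h_\omega(p)=\max_{S,\ j\in\mathcal N_{\rm NR}}\Big[L\sum_{i\in S}p_i+K_S\big(\psi(p_j,\gamma_j)\big)\Big].$$
Here $S$ ranges over the feasible sets of RT packets, and
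$$K_S(s)=\max_\mu\Big[s\Big(1-\sum_{i\in S}\mu_i\Big)-\sum_{i\in S}\frac{\mu_i(e^{L/\mu_i}-1)}{\gamma_i}\Big].$$
The last maximum is over $\mu_i\ge L/\log(1+P_{\max}\gamma_i)$ with $\sum_{i\in S}\mu_i\le1$. Its objective is strongly concave, because $(\mu e^{L/\mu})''\ge L^2$ on $(0,1]$. So $K_S$ has a Lipschitz derivative. By (11), so does $\psi(\cdot,\gamma_j)$ near $p_j^*$.

Near $p^*$, each $h_\omega$ is therefore a maximum of finitely many functions with Lipschitz gradients. Those that do not attain the maximum at $p^*$ are irrelevant in a neighborhood of $p^*$. Summing over the finitely many states gives, for small $t\ge0$,
$$H(p^*\pm tv)\le H(p^*)+tH'(p^*;\pm v)+Ct^2 .$$
The directional derivative is $H'(p^*;\pm v)=\max_{x\in F}(\pm v\cdot x)=\pm v\cdot z$. Thus $G(p^*+tv)=O(t^2)$. Part (c), together with part (b) for the empty set, proves (d). ∎

## Appendix B: Proof of Theorem 3

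### 1) Power and delivery ratios

Since $z$ is interior, $G(p)\ge c|p|-P_{\max}$ for some $c>0$. With $R=P_{\max}/c$, this reads
$$|p|\le R+G(p)/c.\tag{16}$$
Step 2 of the algorithm ensures that $\mathbb E_kb-z\in\partial G(p(k))$. For a fixed vector $u\ge0$, define
$$\mathcal L_u=\frac V2\,|p_{\rm NR}-u_{\rm NR}|^2+\frac{V^3}2\,|p_{\rm R}-u_{\rm R}|^2 .$$
Projection onto the nonnegative orthant is nonexpansive, so
$$\mathbb E_k\Delta\mathcal L_u\le(p-u)\cdot(z-\mathbb E_kb)+C(1+|p-u|)/V.\tag{17}$$

Take $u=p^*$. By convexity and (16), the right side is at most $-G(p)/2+C/V$ for large $V$. Hence
$$\langle G(p)\rangle=O(1/V),\qquad\langle|p|\rangle=O(1).\tag{18}$$
The mean debts are therefore $O(V^3)$, and Lemma 1 gives the delivery ratios.

Next, $\mathbb E_kP=\Phi(z)-G(p)+p\cdot(\mathbb E_kb-z)$. Adding (17) with $u=0$ and averaging gives $\langle P\rangle\le\Phi(z)+O(1/V)$.

### 2) Oscillation of the shadow queues

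Since $\mathcal N_{\rm NR}$ is free, there is $\delta>0$ such that $Md\in\partial G(p^*)$ whenever $|d|\le\delta$. Let $p$ and $p'$ have the same RT coordinates. Add the subgradient inequality at $p$ for $d$ to that at $p'$ for $-d$, and optimize over $d$. This gives
$$G(p)+G(p')\ge\delta|p-p'|.\tag{19}$$

Fix a slot $k_0$ and condition on the history before it. Put
$$n=\lceil RV^2\rceil,\qquad\Gamma=VG(p(k_0)),\qquad X(k)=Z(k)-Z(k_0).$$
For $k_0\le k\le k_0+n$, let $p'$ have the RT coordinates of $p(k)$ and the NRT coordinates of $p(k_0)$. The RT prices move by at most $Cn/V^3=O(1/V)$ during this window. Hence $VG(p')\le\Gamma+C$. Convexity and (19) give
$$X\cdot(\mathbb E_kb-z)_{\rm NR}\ge V\big[G(p(k))-G(p')\big]\ge\delta|X|-2\Gamma-C .$$
For large $V$, it follows that
$$\mathbb E_k|X(k+1)|^2\le|X(k)|^2-\delta|X(k)|+C(1+\Gamma).$$
By Jensen's inequality, $|X|$ has drift at most $-\delta/4$ above a level $C'(1+\Gamma)$. Apply Lemma 4, and bound a maximum of exponentials by their sum. This yields
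$$\mathbb E_{k_0}\max_{k_0\le k\le k_0+n}|X(k)|\le C(1+\Gamma+\log V).\tag{20}$$

### 3) Real queues

Let $k_1=k_0+n$. Since $\alpha_j-b_j\le\Delta Z_j-1/V$, equation (2) gives
$$U_j(k_1)\le\max_{l\le k_1}\big[Z_j(k_1)-Z_j(l)-(k_1-l)/V\big].$$
The terms with $l\ge k_0$ are at most $2\max_{k_0\le k\le k_1}|X(k)|$. The terms with $l<k_0$ are at most $Z_j(k_1)-RV$, which is at most $VG(p(k_1))/c$ by (16). Average over $k_0$ and use (18) and (20). We obtain $\langle U_j\rangle=O(\log V)$, and Lemma 1 gives (3) for the NRT users. ∎
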